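\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Proof of the Joint Singular Value Distribution\\
of Two Correlated Rectangular Complex Gaussian Matrices}
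\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bH$ and $\bG$ be $m\times n$ matrices, $m\le n$, whose entry pairs
$(h_{ij},g_{ij})$ are independent circularly symmetric complex Gaussian
vectors with unit variances and a common correlation coefficient $\rho$,
$0<|\rho|<1$. Wang and Abdi deduced the joint probability density function
(PDF) of the singular values of $\bH$ and $\bG$ from an Itzykson-Zuber-type
integral. We prove their formula without unitary integrals, differential
equations or group characters. The only input from random matrix theory is
the eigenvalue PDF of a single complex Wishart matrix. The true law and the
claimed PDF each define a self-adjoint operator on symmetric polynomials,
and the two operators have the same leading term. Their difference is
therefore self-adjoint and nilpotent in each degree, hence zero. The
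Itzykson-Zuber-type integral and the joint marginal PDF follow as
consequences.
\end{abstract}

\section{Introduction}
A multiple-input multiple-output (MIMO) Rayleigh fading channel, observed at
two instants, gives a pair of correlated complex Gaussian matrices. The
second-order statistics of its \emph{eigen}-channels depend on the joint law
of the two sets of singular values. For \emph{one} matrix the law is
classical \cite{James,Telatar}. For \emph{two} matrices it is the main
theorem of Wang and Abdi \cite[Theorem 3.3]{WA}.

The proof in \cite{WA} quotes its hard step, the evaluation of an integral
over $\mathcal{U}(m)\times\mathcal{U}(n)$ that goes back to Berezin and
Karpelevich \cite{BK}. The usual derivation of that integral is by diffusion
\cite{GW,JSV}. One finds the radial part of the matrix Laplacian, conjugates
it so that the variables separate, solves the resulting singular heat
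equation, and identifies that solution with the matrix integral. The
integral can also be obtained by character expansion \cite{SW,ZZ}, which
needs the representation theory of the unitary group. A third route to the
joint PDF is the theorem of K\"onig and O'Connell \cite{KO}, which
identifies the eigenvalues of the Laguerre process with non-colliding
squared Bessel processes. For the Hermitian analogue of the integral,
Miglioli \cite{Miglioli} gives proofs by reproducing kernels, which rest on
Harish-Chandra's formula for radial parts or on the orthogonality of Schur
functions in the Ginibre ensemble.

The proof given here uses none of these tools. It starts from the one-matrix
PDF, which is equivalent to the Jacobian that \cite{WA} and \cite{JSV} also
take as known. The rest consists of reading off the top-degree parts of two
polynomials, and of the fact that a measure with exponential tails is
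determined by its moments. Lower-order terms are never computed, because the
symmetry between the two matrices forces them to agree. The normalizing
constant needs no separate calculation.

The ingredients have a history. The link between polynomial conditional
moments and orthogonal polynomial eigenfunctions belongs to the theory of
bivariate expansions of Barrett and Lampard \cite{BL}, Brown \cite{Brown}
and Lancaster \cite{Lancaster}; see \cite{DKS} for a modern account.
Triangularity combined with self-adjointness is also the standard way to
treat orthogonal symmetric polynomials \cite{BF,Macdonald}. Multiplication
by the Vandermonde determinant, to pass to antisymmetric functions, appears
in the diffusion proof too. Our contribution is to use these ideas as a
uniqueness principle that identifies the two-matrix law directly. We have
not seen this argument in the literature. No novelty is claimed for the
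formulas themselves.

Section \ref{sec:problem} fixes the model, and section \ref{sec:joint}
proves the main theorem. The material after that proof treats consequences:
the unitary integral, the joint marginal PDF in section \ref{sec:marginal},
and the correlation of MIMO \emph{eigen}-channels in section \ref{sec:mimo}.
Section \ref{sec:conclusion} concludes.

{\it Notation}: We write $\cdot^\dag$ for the conjugate transpose,
$\cdot^\star$ for the complex conjugate, $\|\bX\|^2=\tr(\bX\bX^\dag)$, and
$\det|x_{kl}|$ for the determinant of the $m\times m$ matrix $(x_{kl})$. The
Vandermonde determinant $\triangle(\mathbf{x})=\prod_{k>l}(x_k-x_l)$ has
degree $M=m(m-1)/2$. The space of real symmetric polynomials in $m$
variables of total degree at most $d$ is $\cP_d$, with $\cP_{-1}=\{0\}$.
Scalar integration variables range over $(0,\infty)$.

\section{Problem Description}\label{sec:problem}
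Let $m\le n$ and $\nu=n-m$. The entries of the $m\times n$ matrices
$\bH=(h_{ij})$ and $\bG=(g_{ij})$ are jointly circularly symmetric complex
Gaussian, with
\[
\E[h_{ij}h_{kl}^\star]=\E[g_{ij}g_{kl}^\star]=\delta_{ik}\delta_{jl},
\qquad \E[h_{ij}g_{kl}^\star]=\rho\,\delta_{ik}\delta_{jl},
\]
where $\rho$ is complex and $0<|\rho|<1$. The independent case $\rho=0$ is
treated after Theorem \ref{th:main}. Let $\bs$ and $\br$ list the singular
values of $\bH$ and $\bG$. They are \emph{unordered}, meaning that each list
is independently put in a uniformly random order. We seek the joint PDF of
$\bs$ and $\br$, or equivalently that of the eigenvalue lists $\bb=\bs^2$
and $\ba=\br^2$ of $\bH\bH^\dag$ and $\bG\bG^\dag$. Throughout,
\[
q=|\rho|^2,\qquad t=1-q,\qquad \omega(x)=x^\nu e^{-x},\qquad
c=\prod_{j=0}^{m-1}j!\,(j+\nu)!.
\]

Multiplying $\bG$ by $\rho/|\rho|$ preserves its singular values and changes
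$\rho$ into $|\rho|$, so we may assume $\rho>0$. Then $(\bH,\bG)$ and
$(\bG,\bH)$ have the same law. Moreover, a check of covariances gives
\begin{equation}\label{eq:model}
\bH=\rho\,\bG+\sqrt{t}\,\bZ,
\end{equation}
where $\bZ$ is an independent copy of $\bG$.

\section{Joint PDF of the Singular Values}\label{sec:joint}
\begin{lemma}[Leading term for the true law]\label{lem:true}
For each $f\in\cP_d$ there is a polynomial $Tf\in q^df+\cP_{d-1}$ such that
$\E[f(\bb)\mid\bG]=(Tf)(\ba)$.
\end{lemma}
\begin{proof}
By linearity we may take $f$ homogeneous of degree $d$. It is a polynomial
in the power sums $\sum_k\beta_k^j=\tr[(\bH\bH^\dag)^j]$. So $f(\bb)=F(\bH)$,
where $F$ is a homogeneous polynomial of degree $2d$ in the real and
imaginary parts of the entries. For a fixed matrix $\bX$, expanding gives
\[
\E\,F(\rho\bX+\sqrt{t}\,\bZ)=q^dF(\bX)+R(\bX),
\]
with a polynomial $R$ of degree less than $2d$. The maps
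$\bX\mapsto\bU\bX\bV^\dag$, with $\bU$ and $\bV$ unitary, preserve $F$ and
the law of $\bZ$, so they preserve $R$. Hence
$R(\bG)=R([\diag(\br)\ \mathbf{0}])$. The same maps can permute the $r_k$
and change the sign of any one of them. Thus $R(\bG)$ is a symmetric
polynomial in the $r_k^2=\alpha_k$, of degree less than $d$. Now apply
\eqref{eq:model}.
\end{proof}

We quote one classical result, which concerns a single matrix and does not
involve $\rho$.
\begin{proposition}[Complex Wishart eigenvalues \cite{James,Telatar}]
\label{pro:wishart}
Each of $\ba$ and $\bb$ has the PDF
\begin{equation}\label{eq:p0}
p_0(\mathbf{x})=\frac{\triangle(\mathbf{x})^2}{m!\,c}\prod_{k=1}^m\omega(x_k),
\qquad \mathbf{x}\in(0,\infty)^m.
\end{equation}
\end{proposition}

Next we write down the candidate for the joint PDF. With the modified Bessel
function $I_\nu(z)=\sum_{j\ge0}(z/2)^{2j+\nu}/[j!(j+\nu)!]$, set
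\begin{align}
w(x,y)&=\frac{(xy)^{\nu/2}e^{-(x+y)/t}}{t\,q^{\nu/2}}\,
I_\nu\!\left(\frac{2\sqrt{qxy}}{t}\right)
=e^{-(x+y)/t}\sum_{j=0}^\infty
\frac{q^j(xy)^{j+\nu}}{t^{2j+\nu+1}\,j!\,(j+\nu)!},\label{eq:w}\\
\widetilde p(\bb,\ba)&=
\frac{\triangle(\bb)\triangle(\ba)\det|w(\beta_k,\alpha_l)|}{(m!)^2\,c\,q^M}.
\label{eq:candidate}
\end{align}
We do not assume that $\widetilde p$ is nonnegative or has integral one. The
inequalities $I_\nu(z)\le e^z$, $2\sqrt{xy}\le x+y$ and
$(1-\sqrt q)/t\ge1/2$ give
\begin{equation}\label{eq:tail}
0\le w(x,y)\le t^{-1}(xy/q)^{\nu/2}e^{-(x+y)/2},
\end{equation}
so the integrals below converge absolutely.

\begin{lemma}[Leading term for the candidate]\label{lem:candidate}
For each $f\in\cP_d$ there is a polynomial
$\widetilde Tf\in q^df+\cP_{d-1}$ such that
$\int f(\bb)\,\widetilde p(\bb,\ba)\,d\bb=(\widetilde Tf)(\ba)\,p_0(\ba)$.
\end{lemma}
\begin{proof}
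Let $a\ge0$ be an integer and $\lambda=qy/t$. Termwise integration of
\eqref{eq:w} gives
\[
\int x^a\,\frac{w(x,y)}{\omega(y)}\,dx
=t^ae^{-\lambda}\sum_{j=0}^\infty\frac{(j+\nu+a)!}{(j+\nu)!}\frac{\lambda^j}{j!}
=t^ae^{-\lambda}\lambda^{-\nu}\frac{d^a}{d\lambda^a}
\bigl(\lambda^{\nu+a}e^\lambda\bigr).
\]
By the Leibniz rule, therefore,
\begin{equation}\label{eq:moment}
\int x^a\,\frac{w(x,y)}{\omega(y)}\,dx
=(qy)^a+(\text{a polynomial in $y$ of degree less than $a$}).
\end{equation}
Since $f\triangle$ is antisymmetric, the $m!$ terms of the determinant in
\eqref{eq:candidate} contribute equally to the integral in the lemma. Thus
\[
\int f(\bb)\,\widetilde p(\bb,\ba)\,d\bb
=\frac{A(\ba)}{q^M\triangle(\ba)}\,p_0(\ba),\qquad
A(\ba)=\int f(\bb)\triangle(\bb)
\prod_{k=1}^m\frac{w(\beta_k,\alpha_k)}{\omega(\alpha_k)}\,d\bb .
\]
Applying \eqref{eq:moment} to each monomial of $f\triangle$ shows that
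$A-q^{d+M}f\triangle$ is a polynomial of degree less than $d+M$. It is
antisymmetric, as one sees by permuting the $\beta_k$ along with the
$\alpha_k$. So it equals $\triangle$ times an element of $\cP_{d-1}$, and
$\widetilde Tf=A/(q^M\triangle)$ has the required form.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.3 and Corollary 3.4]{WA}}]\label{th:main}
In the model of section \ref{sec:problem}, with $m\le n$ and $0<|\rho|<1$,
the joint PDF of $\bb$ and $\ba$ is $\widetilde p$. Equivalently, the
unordered singular values of $\bH$ and $\bG$ have the joint PDF
\begin{equation}\label{eq:main}
p(\bs,\br)=
\frac{2^{2m}\exp\!\left(-\frac{\sum_{k=1}^m(s_k^2+r_k^2)}{1-|\rho|^2}\right)
\triangle(\bs^2)\triangle(\br^2)\prod_{k=1}^m(s_kr_k)^{\nu+1}
\det\left|I_\nu\!\left(\frac{2|\rho|s_kr_l}{1-|\rho|^2}\right)\right|}
{(m!)^2\,|\rho|^{mn-m}\,(1-|\rho|^2)^m\prod_{j=0}^{m-1}j!\,(j+\nu)!}.
\end{equation}
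\end{theorem}
\begin{proof}
Give the finite-dimensional space $\cP_d$ the inner product
$\langle f,g\rangle=\int fg\,p_0$. Since $p_0>0$ almost everywhere on
$(0,\infty)^m$, the polynomials $Tf$ and $\widetilde Tf$ are unique and
depend linearly on $f$. By their definitions,
\begin{equation}\label{eq:forms}
\langle Tf,g\rangle=\E[f(\bb)g(\ba)],\qquad
\langle\widetilde Tf,g\rangle
=\iint f(\bb)g(\ba)\,\widetilde p(\bb,\ba)\,d\bb\,d\ba .
\end{equation}
Exchanging $\bb$ and $\ba$ preserves both the true law and $\widetilde p$.
Hence $T-\widetilde T$ is self-adjoint on $\cP_d$. By Lemmas \ref{lem:true}
and \ref{lem:candidate} it maps $\cP_j$ into $\cP_{j-1}$ for every $j$, so
it is nilpotent on $\cP_d$. A self-adjoint nilpotent operator is zero. The
two expressions in \eqref{eq:forms} therefore agree for all symmetric
polynomials $f$ and $g$.

Let $\mu$ be the law of $(\bb,\ba)$ minus the signed measure
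$\widetilde p\,d\bb\,d\ba$. It is invariant under separate permutations of
$\bb$ and of $\ba$. Any monomial may thus be symmetrized in each list before
it is integrated, and so every moment of $\mu$ is zero. The function
$\exp[\frac14\sum_k(\beta_k+\alpha_k)]$ is integrable against the true law,
by \eqref{eq:p0} and the Cauchy-Schwarz inequality, and against
$|\widetilde p|$, by \eqref{eq:tail}. So the Fourier transform of $\mu$ is
holomorphic on $\{\mathbf{z}\in\mathbb{C}^{2m}:\max_k|\Im z_k|<\frac14\}$,
and its Taylor series at the origin vanishes. Hence $\mu=0$.

Finally, the substitution $\beta_k=s_k^2$, $\alpha_k=r_k^2$ has Jacobian
$2^{2m}\prod_ks_kr_k$. It turns \eqref{eq:candidate} into \eqref{eq:main},
because $2M+m\nu=mn-m$.
\end{proof}

At $\rho=0$ the formula has to be read as a limit, and it then remains
valid. Indeed, expand $\det|w(\beta_k,\alpha_l)|$ by applying the
Cauchy-Binet formula to the series \eqref{eq:w}. The lowest power of $q$
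comes from the indices $j=0,\dots,m-1$, so the determinant is
$q^Mc^{-1}\triangle(\bb)\triangle(\ba)\prod_k\omega(\beta_k)\omega(\alpha_k)
+O(q^{M+1})$. Hence $\widetilde p\to p_0(\bb)p_0(\ba)$, the PDF for
independent matrices.

The integral quoted in \cite{WA} is now a consequence of the theorem.
\begin{corollary}[The Itzykson-Zuber-type integral \cite{BK,JSV}]
Let $z>0$, $\mathbf{S}=[\diag(\bs)\ \mathbf{0}]$ and
$\mathbf{R}=[\diag(\br)\ \mathbf{0}]$, where each of $\bs$ and $\br$ has
distinct positive entries. For the Haar probability measures on
$\mathcal{U}(m)$ and $\mathcal{U}(n)$,
\begin{equation}\label{eq:BK}
\iint e^{2z\Re\tr(\bU\mathbf{S}\bV^\dag\mathbf{R}^\dag)}\,d\bU\,d\bV
=\frac{c\,\det|I_\nu(2zs_kr_l)|}
{z^{mn-m}\triangle(\bs^2)\triangle(\br^2)\prod_{k=1}^m(s_kr_k)^\nu}.
\end{equation}
\end{corollary}
\begin{proof}
Choose $\rho\in(0,1)$ with $\rho/t=z$. By \eqref{eq:model}, the density of
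$(\bH,\bG)$ relative to the law of an independent pair is
\[
t^{-mn}\exp\left[-q(\|\bH\|^2+\|\bG\|^2)/t+2z\Re\tr(\bH\bG^\dag)\right].
\]
The independent law is invariant under $\bH\mapsto\bU\bH\bV^\dag$. Averaging
over $\bU$ and $\bV$, we find that the PDF of $(\bb,\ba)$ is the left side
of \eqref{eq:BK} multiplied by
$t^{-mn}e^{-q\sum_k(\beta_k+\alpha_k)/t}p_0(\bb)p_0(\ba)$. This function and
$\widetilde p$ are continuous, so they agree everywhere on
$(0,\infty)^{2m}$. Solving for the integral gives \eqref{eq:BK}.
\end{proof}

\section{Joint Marginal PDF}\label{sec:marginal}
Let $\beta$ and $\alpha$ be entries of $\bb$ and $\ba$, with indices chosen
uniformly and independently. Their joint PDF is obtained in \cite{WA} from
the Hille-Hardy formula and the theory of coupled matrices in \cite{EM,MS}.
It also follows directly from \eqref{eq:moment} and the usual expansion of
determinants. Let $\ell_k=\sqrt{k!/(k+\nu)!}\,L_k^\nu$ be the Laguerre
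polynomials, normalized to be orthonormal for the weight $\omega$. The
leading coefficient of $\ell_k$ is $(-1)^k/\sqrt{k!(k+\nu)!}$.

\begin{lemma}\label{lem:eigen}
For every $k\ge0$, $\int\ell_k(x)w(x,y)\,dx=q^k\ell_k(y)\omega(y)$.
\end{lemma}
\begin{proof}
By \eqref{eq:moment}, the integral is $v_k(y)\omega(y)$, where
$v_k-q^k\ell_k$ is a polynomial of degree less than $k$. For $j<k$, the
symmetry of $w$ gives $\int v_k\ell_j\omega=\int\ell_kv_j\omega=0$. Hence
$v_k=q^k\ell_k$.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.2]{WA}}]\label{th:marginal}
For $0<|\rho|<1$, the joint PDF $p(\beta,\alpha)$ satisfies
\begin{multline}\label{eq:marginal}
m^2p(\beta,\alpha)=w(\beta,\alpha)\sum_{k=0}^{m-1}q^{-k}\ell_k(\beta)\ell_k(\alpha)\\
+\omega(\beta)\omega(\alpha)\sum_{\substack{k,l=0\\k\ne l}}^{m-1}
\left[\ell_k(\beta)^2\ell_l(\alpha)^2
-q^{l-k}\ell_k(\beta)\ell_l(\beta)\ell_k(\alpha)\ell_l(\alpha)\right].
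\end{multline}
\end{theorem}
\begin{proof}
Row operations give $\triangle(\bb)\triangle(\ba)
=c\det|\ell_{k-1}(\beta_l)|\det|\ell_{k-1}(\alpha_l)|$. So $\widetilde p$ is
the average, over all permutations of $\ba$, of
\begin{equation}\label{eq:expansion}
\frac1{m!}\sum_{\sigma,\sigma'}\sgn(\sigma)\sgn(\sigma')\prod_{a=1}^m
q^{-\sigma_a}\ell_{\sigma_a}(\beta_a)\,\ell_{\sigma'_a}(\alpha_a)\,
w(\beta_a,\alpha_a),
\end{equation}
where $\sigma$ and $\sigma'$ run over the orderings of $0,\dots,m-1$. To get
$m^2p(\beta,\alpha)$, we may therefore fix $\beta_i=\beta$ and
$\alpha_j=\alpha$ in \eqref{eq:expansion}, integrate out the other
variables, and sum over $i$ and $j$. By Lemma \ref{lem:eigen}, each factor
with $a\notin\{i,j\}$ integrates to $\delta_{\sigma_a\sigma'_a}$.

If $i=j$, this forces $\sigma'=\sigma$. Each value $k=\sigma_i$ arises from
$m!$ choices of $(i,\sigma)$, which gives the first sum in
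\eqref{eq:marginal}.

If $i\ne j$, put $(k,l)=(\sigma_i,\sigma_j)$. By Lemma \ref{lem:eigen},
integration over $\alpha_i$ and $\beta_j$ leaves
\[
q^{\sigma'_i-k}\,\ell_k(\beta)\ell_{\sigma'_i}(\beta)\,
\ell_l(\alpha)\ell_{\sigma'_j}(\alpha)\,\omega(\beta)\omega(\alpha).
\]
Here $(\sigma'_i,\sigma'_j)$ is either $(k,l)$, with a plus sign, or
$(l,k)$, with a minus sign. Each pair $(k,l)$ arises from $m!$ choices of
$(i,j,\sigma)$, which gives the second sum.
\end{proof}

Combining the terms $(k,l)$ and $(l,k)$ puts \eqref{eq:marginal} in the form
printed in \cite{WA}. The PDF of the corresponding singular values $s$ and
$r$ is $4sr\,p(s^2,r^2)$. For $m=1$, \eqref{eq:marginal} is the bivariate
gamma PDF $w(\beta,\alpha)/(n-1)!$.

\section{Application to Wireless MIMO Channels}\label{sec:mimo}
Suppose that $\bH$ and $\bG$ are two samples, a time $\tau$ apart, of a flat
Rayleigh fading channel whose sub-channels are i.i.d.\ with temporal
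correlation $\rho=\rho_h(\tau)$, $|\rho|<1$. Then $\beta$ and $\alpha$ are
the gains of two \emph{eigen}-channels, selected independently at the two
instants. Their correlation coefficient needs only the degree-one case of
Lemma \ref{lem:true}, which by \eqref{eq:model} reads
\[
\E\bigl[\|\bH\|^2\bigm|\bG\bigr]=q\|\bG\|^2+tmn .
\]
Since $\|\bG\|^2$ has variance $mn$, the covariance of $\beta$ and $\alpha$
is $qmn/m^2$. The Gaussian moments $\E\|\bH\|^2=mn$ and
$\E\tr[(\bH\bH^\dag)^2]=mn(m+n)$ show that $\beta$ and $\alpha$ have mean
$n$ and variance $mn$. Their correlation coefficient is thus
$|\rho_h(\tau)|^2/m^2$. For a $2\times2$ system this is the value
$|\rho_h(\tau)|^2/4$ found and simulated in \cite{WA}.

\section{Conclusion}\label{sec:conclusion}
For the Gaussian pair of section \ref{sec:problem}, the joint law of the
unordered squared singular values is determined by three properties. Its
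marginals are those of a complex Wishart matrix, it is symmetric in the two
matrices, and conditional expectation multiplies the leading part of a
symmetric polynomial of degree $d$ by $|\rho|^{2d}$. Checking these
properties for the formula of Wang and Abdi takes a single one-dimensional
integral. This proves the formula for all $m\le n$ and all complex $\rho$
with $0<|\rho|<1$, and for $\rho=0$ as a limit.

\end{document}
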